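# The Cauchy Formula for the Adjoint Variable in Discounted Infinite-Horizon Problems: A Sharp Dimension-Dependent Spectral Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask when the Cauchy type formula for the adjoint variable can be justified from the variational equation along the optimal process. We consider problems with a discount rate $\rho>0$. Under the optimal control, the instantaneous utility is assumed to have bounded deviations and, near the optimal trajectory, a bounded gradient; the Jacobian of the dynamics is assumed bounded and $\theta$-Hölder there. No dominating discount condition is imposed. We prove that the maximum principle holds, with the formula valid along all variations of Lyapunov exponent less than $\rho$, unless the dichotomy spectrum has an interval $[a,b]$ of multiplicity $k$ with $b-\rho>\theta\rho$ and $(k-1)(\rho-a)>\theta\rho$. If there is no such interval and all exponents are less than $\rho$, this gives the normal form with an explicit adjoint variable. For every triple $(a,b,k)$ satisfying both inequalities we construct a nonautonomous $k$-dimensional problem in which all exponents are less than $\rho$ and the normal form fails.

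**Keywords:** infinite horizon, Pontryagin maximum principle, Cauchy formula, dichotomy spectrum, needle variations.

## 1. INTRODUCTION

In optimal growth theory the adjoint variable of the maximum principle is the shadow price of capital. On an infinite horizon the adjoint system and the maximum condition do not determine this price, and the problem can be abnormal even when the terminal state is free [13].

For problems with a dominating discount, Aseev and Kryazhimskii [3, 4] proved that the maximum principle holds in normal form with

$$\psi(t)=[Y^*(t)]^{-1}\int_t^\infty Y^*(s)\,f^0_x(s,x_*(s),u_*(s))\,ds. \tag{1.1}$$

Here $f^0$ is the utility integrand and $Y(\cdot)$ is the fundamental matrix of the variational equation along the optimal pair $(x_*(\cdot),u_*(\cdot))$. Aseev and Veliov [5–8] obtained (1.1) by needle variations for locally weakly overtaking optimal pairs. Their growth assumption (A2) in [7] concerns all trajectories that are generated by $u_*(\cdot)$ and start near the initial state.

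Later work uses other properties of the utility regarded as a function of the starting point under the fixed control $u_*(\cdot)$. Khlopin [15, 16] assumes convergence of its gradients, Belyakov [9] assumes a one-sided linearization, and Aseev [2] states the maximum principle in terms of this function. Without asymptotic assumptions, Khlopin [16] obtains an inclusion for $\psi(0)$ instead of a formula. He has also shown that absolute convergence of the integral in (1.1) does not make the formula correct [15, Sect. 3.2]; in that example the utility flow is unbounded along perturbed trajectories.

Formula (1.1) itself involves only the linearization along one process. This suggests the following question. Suppose that the data are bounded and smooth. *Which properties of the variational equation alone make the formula correct?*

We answer it in terms of the dichotomy (Sacker–Sell) spectrum, under the boundedness assumptions (B1) and (B2) of Section 2. The answer depends on the dimension. Let $\rho>0$ be the discount rate and let the Jacobian of the dynamics be Lipschitz. Then a spectral interval of multiplicity one is never an obstacle, and an interval of multiplicity $k\ge2$ can be one exactly when its interior contains

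$$\Big[\frac{k-2}{k-1}\,\rho,\ 2\rho\Big].$$

For $k=2,3,4$ these segments are $[0,2\rho]$, $[\rho/2,2\rho]$ and $[2\rho/3,2\rho]$. The theorem also applies when some variations grow faster than $e^{\rho t}$. It then gives (1.1), with a multiplier $\psi^0\ge0$, along all variations of Lyapunov exponent less than $\rho$.

The dimension enters because a necessary condition requires the linearization to be accurate only for *some* sequence of needle lengths tending to zero. We find such a sequence by an estimate for determinants of Gram matrices. For other lengths the loss of utility can be of larger order than the length. Thus the result covers problems in which (A2) fails and the utility is neither differentiable nor Lipschitz in the starting point.

The remaining tools are classical: packets of needle variations [18], the Lyapunov–Perron integral equation, and the parallel sum of matrices [1]. Bounds for inhomogeneous linear equations on long finite intervals play a similar role in shadowing theory [20]. Our counterexample develops Perron's mechanism of instability under higher order perturbations [17] (see also [14]); here it has to act for all small sizes of the perturbation.

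Section 2 contains the assumptions and the spectral condition. The maximum principle is proved in Section 3. In Section 4 we show that the condition is sharp and compare the result with earlier ones.

## 2. STATEMENT OF THE PROBLEM AND PRELIMINARY DISCUSSIONS

We work in the setting of [7]. Let $G\subset\mathbb R^n$ be open and convex, and let $x_0\in G$. Problem (P) is

$$J(x(\cdot),u(\cdot))=\int_0^\infty f^0(t,x(t),u(t))\,dt\to\max,$$

$$\dot x(t)=f(t,x(t),u(t)),\qquad x(0)=x_0,\qquad u(t)\in U(t).$$

The functions $f$ and $f^0$ are defined on $[0,\infty)\times G\times\mathbb R^m$. For almost every $t$ they are continuously differentiable in $x$ for all $u$. Together with $f_x$ and $f^0_x$, they are Lebesgue–Borel measurable in $(t,u)$. The sets $U(t)\subset\mathbb R^m$ are nonempty, and the graph of $U(\cdot)$ is Lebesgue–Borel measurable.

A *control* is a measurable selection of $U(\cdot)$. A control and its trajectory form an *admissible pair* if the trajectory exists in $G$ on $[0,\infty)$ and the utility integrand is locally integrable. Let $J_T$ denote the utility over $[0,T]$, and put

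$$\mathcal H(t,x,u,\psi^0,\psi)=\psi^0f^0(t,x,u)+\langle\psi,f(t,x,u)\rangle .$$

**Definition 2.1** [7]. *An admissible pair $(x_*(\cdot),u_*(\cdot))$ is locally weakly overtaking optimal (LWOO) if, for some $\delta>0$,*

$$\liminf_{T\to\infty}\big[J_T(x(\cdot),u(\cdot))-J_T(x_*(\cdot),u_*(\cdot))\big]\le0$$

*for all admissible pairs with $\operatorname{meas}\{t:u(t)\ne u_*(t)\}\le\delta$.*

Fix an admissible pair $(x_*(\cdot),u_*(\cdot))$ and numbers $\rho>0$, $\theta\in(0,1]$. We suppose that the following assumptions hold with some $\gamma,K>0$, where $B(t)=\{x:\|x-x_*(t)\|\le\gamma\}$.

**Assumption (B1).** *The balls $B(t)$ lie in $G$, and for almost all $t$ and all $x,x'\in B(t)$,*

$$\|f_x(t,x,u_*(t))\|\le K,\qquad \|f^0_x(t,x,u_*(t))\|\le Ke^{-\rho t},$$

$$\|f_x(t,x,u_*(t))-f_x(t,x',u_*(t))\|\le K\|x-x'\|^\theta .$$

**Assumption (B2).** *For every $T\ge0$ and $\zeta\in B(T)$, the equation $\dot x=f(t,x,u_*(t))$ with $x(T)=\zeta$ has a solution in $G$ on $[T,\infty)$ such that*

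$$|f^0(t,x(t),u_*(t))-f^0(t,x_*(t),u_*(t))|\le Ke^{-\rho t}\quad\text{for a.e. }t\ge T.$$

For example, both assumptions hold with $\theta=1$ if $G=\mathbb R^n$ and the functions $f_x$, $f_{xx}$, $e^{\rho t}f^0$ and $e^{\rho t}f^0_x$ are bounded. They impose no relation between $\rho$ and the rate at which trajectories diverge. Neither local boundedness of $u_*(\cdot)$ nor continuity in $u$ is required.

For comparison, let $x(\zeta;\cdot)$ be the trajectory generated by $u_*(\cdot)$ from $x(0)=\zeta$. Assumption (A2) of [7] requires an integrable function $l(\cdot)$ such that

$$|\langle f^0_x(t,x,u_*(t)),x(\zeta;t)-x_*(t)\rangle|\le l(t)\|\zeta-x_0\|$$

for all $\zeta$ near $x_0$ and all $x$ on the segment between $x_*(t)$ and $x(\zeta;t)$. We do not assume this.

Put $A(t)=f_x(t,x_*(t),u_*(t))$ and $g(t)=f^0_x(t,x_*(t),u_*(t))$. Let $Y(\cdot)$, with $Y(0)=I$, be the fundamental matrix of

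$$\dot y(t)=A(t)y(t). \tag{2.1}$$

The Lyapunov exponent $\chi(e)=\limsup_{t\to\infty}t^{-1}\ln\|Y(t)e\|$, where $\chi(0)=-\infty$, takes finitely many values. Define the subspaces

$$E^\mu=\{e\in\mathbb R^n:\chi(e)<\mu\},\qquad E=E^\rho .$$

The function $e^{-\rho t}\|Y(t)|_E\|$ decays exponentially.

A real number $\mu$ lies outside the *dichotomy spectrum* $\Sigma$ of (2.1) if there are a projection $P$ and constants $C,\eta>0$ such that

$$\|Y(t)PY^{-1}(s)\|\le Ce^{(\mu-\eta)(t-s)},\qquad t\ge s\ge0,$$

$$\|Y(t)(I-P)Y^{-1}(s)\|\le Ce^{(\mu+\eta)(t-s)},\qquad s\ge t\ge0.$$

We use the following standard facts (see [19] and, for the half-line, [11, 12]). The set $\Sigma\subset[-K,K]$ is a union of at most $n$ disjoint compact *spectral intervals*. For $\mu\notin\Sigma$ the range of $P$ is $E^\mu$, and any complement can serve as its kernel. The subspace $E^\mu$ is constant on each component of $\mathbb R\setminus\Sigma$. The jump of $\dim E^\mu$ across a spectral interval is positive and is called its *multiplicity*.

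**Definition 2.2.** *A spectral interval $[a,b]$ of multiplicity $k$ is called wide if*

$$b-\rho>\theta\rho\qquad\text{and}\qquad(k-1)(\rho-a)>\theta\rho. \tag{2.2}$$

A wide interval has $k\ge2$ and contains $\rho$ in its interior. Hence at most one interval needs to be examined.

We shall disregard subexponential factors. For quantities depending on a horizon $T\ge1$ and on times in $[0,T]$, we write $X\lesssim X'$ if for every $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of $T$ and of these times, such that $X\le C_\varepsilon e^{\varepsilon T}X'$.

Suppose that $\rho$ belongs to a spectral interval $[a,b]$ of multiplicity $k$. Choose a splitting $\mathbb R^n=E_-\oplus E_0\oplus E_+$ such that $E_-=E^\mu$ for $\mu$ just below $a$, and $E_-\oplus E_0=E^\mu$ for $\mu$ just above $b$. Then $\dim E_0=k$ and $E=E_-\oplus(E\cap E_0)$. Let $P_-,P_0,P_+$ be the corresponding projections, and put $Y_i(t,s)=Y(t)P_iY^{-1}(s)$. The dichotomies at $a-\varepsilon$ and $b+\varepsilon$ give

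$$\begin{aligned}
\|Y_-(t,s)\|&\lesssim e^{a(t-s)},&\|Y_0(t,s)\|&\lesssim e^{b(t-s)},&&t\ge s,\\
\|Y_0(t,s)\|&\lesssim e^{a(t-s)},&\|Y_+(t,s)\|&\lesssim e^{b(t-s)},&&t\le s.
\end{aligned} \tag{2.3}$$

## 3. MAXIMUM PRINCIPLE

Throughout this section (B1) and (B2) are assumed. The first lemma selects the horizons. It splits a perturbation arising at time $s$ into a part to be carried forward and a part to be carried backward.

**Lemma 3.1.** *Let $\rho$ belong to a spectral interval $[a,b]$ of multiplicity $k$. Let $e_0\in E\cap E_0$, $e_0\ne0$, and $w(t)=\|Y(t)e_0\|$. Then there is an unbounded set $\mathcal T\subset[1,\infty)$ with the following property. For $T\in\mathcal T$ there are linear maps $\Pi_0(s):E_0\to E_0$, continuous in $s\in[0,T]$, such that, uniformly in $v\in E_0$,*

$$\max_{t\in[s,T]}\frac{\|Y(t)\Pi_0(s)v\|}{w(t)}+\max_{t\in[0,s]}\frac{\|Y(t)(I-\Pi_0(s))v\|}{w(t)}\lesssim e^{(k-1)(\rho-a)(T-s)}\frac{\|Y(s)v\|}{w(s)}. \tag{3.1}$$

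**Proof.** Identify $E_0$ with $\mathbb R^k$, and let $M(t)$ be the matrix of the positive definite form $v\mapsto\|Y(t)v\|^2/w(t)^2$. Put

$$Q(s)=M(0)+\int_0^sM(t)\,dt,\qquad R(s)=M(T)+\int_s^TM(t)\,dt.$$

With $C=e^{4K}$ we have $M(t)\le CM(t')$ whenever $|t-t'|\le1$. Therefore

$$M(t)\le CQ(s)\quad(0\le t\le s),\qquad M(t)\le CR(s)\quad(s\le t\le T). \tag{3.2}$$

Define $S=(Q^{-1}+R^{-1})^{-1}$ and $\Pi_0=R^{-1}S$. Then $I-\Pi_0=Q^{-1}S$ and

$$\Pi_0^*R\,\Pi_0+(I-\Pi_0)^*Q\,(I-\Pi_0)=S.$$

Let $D(s)^2$ be the largest eigenvalue of $M(s)^{-1}S(s)$. By this identity and (3.2), the left-hand side of (3.1) is at most $2\sqrt C\,D(s)\|Y(s)v\|/w(s)$. It remains to estimate $D(s)$.

By (3.2), all eigenvalues of $M(s)^{-1}S(s)$ are at least $1/(2C)$. Moreover, $\det S=\det Q\det R/\det(Q+R)$ and $Q(s)+R(s)\ge Q(T)$. Hence

$$D(s)^2\le(2C)^{k-1}\frac{\det Q(s)}{\det M(s)}\cdot\frac{\det R(s)}{\det Q(T)}. \tag{3.3}$$

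Complete $e_0$ to a basis $e_0,\dots,e_{k-1}$ that is orthonormal for $M(T)$. Since $\langle M(t)e_0,e_0\rangle\equiv1$, we have $\langle R(s)e_0,e_0\rangle=1+T-s$. For $i\ge1$ and $t\in[s,T]$, estimates (2.3) give

$$\|Y(t)e_i\|\lesssim e^{a(t-T)}w(T),\qquad w(s)\lesssim e^{a(s-t)}w(t).$$

Thus $\|Y(t)e_i\|/w(t)\lesssim e^{-a(T-s)}w(T)/w(s)$. Hadamard's inequality in this basis yields

$$\frac{\det R(s)}{\det M(T)}\lesssim\Big(e^{-a(T-s)}\frac{w(T)}{w(s)}\Big)^{2(k-1)}. \tag{3.4}$$

Introduce the continuous function

$$F(t)=\Big(\frac{\det Q(t)}{\det M(t)}\Big)^{1/2}\Big(\frac{e^{\rho t}}{w(t)}\Big)^{k-1},$$

which does not depend on $T$. Inequalities (3.3) and (3.4) combine to give

$$D(s)\lesssim\frac{F(s)}{F(T)}\,e^{(k-1)(\rho-a)(T-s)}.$$

All eigenvalues of $M(t)^{-1}Q(t)$ are at least $1/C$, and testing with $e_0$ shows that the largest is at least $1+t$. Also $e^{\rho t}/w(t)\to\infty$, because $e_0\in E$. Hence $F(t)\to\infty$. The set

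$$\mathcal T=\{T\ge1:F(T)=\max_{s\in[0,T]}F(s)\}$$

is therefore unbounded, and (3.1) holds on it. $\square$

To a bounded measurable $n\times n$ matrix function $\Pi(\cdot)$ on $[0,T]$ we associate the kernel

$$\mathcal G(t,s)=\begin{cases}Y(t)\Pi(s)Y^{-1}(s),&t\ge s,\\ Y(t)(\Pi(s)-I)Y^{-1}(s),&t<s.\end{cases}$$

For every integrable $r(\cdot)$, the function $z(t)=\int_0^T\mathcal G(t,s)r(s)\,ds$ solves $\dot z=A(t)z+r(t)$ on $[0,T]$.

**Lemma 3.2.** *Suppose that (2.1) has no wide spectral interval. Then there are $c\in(0,\rho)$ and an unbounded set $\mathcal T\subset[1,\infty)$ such that, for $T\in\mathcal T$, one can choose $\Pi(\cdot)$ and a continuous function $w:[0,T]\to(0,\infty)$ satisfying*

$$\|Y(t)|_E\|\lesssim w(t)\lesssim\min\{e^{\rho t},e^{(\rho-c)T}\}, \tag{3.5}$$

$$\|\mathcal G(t,s)\|\,w(s)^{1+\theta}\lesssim e^{\theta(\rho-c)T}w(t). \tag{3.6}$$

**Proof.** Choose $\lambda\in(0,\rho)$ larger than all $\chi(e)$, $e\in E$. If $\rho$ belongs to a spectral interval $[a,b]$ with $a<\rho$, take also $\lambda>a$. Put

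$$\kappa=\frac{\theta\rho}{K+3\rho},\qquad c=\kappa(\rho-\lambda),\qquad W(t)=\exp\big(\rho t-(\rho-\lambda)\min\{t,\kappa T\}\big).$$

Then $e^{\lambda t}\le W(t)\le\min\{e^{\rho t},e^{(\rho-c)T}\}$ on $[0,T]$, and $W(t)=e^{\rho t-cT}$ for $t\ge\kappa T$.

We set $\Pi(s)=0$ for $s<\kappa T$. It suffices to choose $w$, and $\Pi(s)$ for $s\ge\kappa T$, so that

$$\|Y(t)|_E\|+e^{-Kt}\lesssim w(t)\lesssim W(t), \tag{3.7}$$

$$\|\mathcal G(t,s)\|\lesssim e^{\theta\rho(T-s)}\frac{w(t)}{w(s)},\qquad t\in[0,T],\quad s\in[\kappa T,T]. \tag{3.8}$$

Indeed, these inequalities imply (3.5), and also (3.6) for $s\ge\kappa T$. For $s<\kappa T$ the kernel vanishes when $t\ge s$, while for $t<s$

$$\|\mathcal G(t,s)\|\frac{w(s)^{1+\theta}}{w(t)}\lesssim e^{K(s-t)+2\rho s+Kt}\le e^{(K+2\rho)\kappa T}\le e^{\theta(\rho-c)T}.$$

Below, $[a,b]$ denotes the spectral interval containing $\rho$, if there is one. In the first two cases we take $\mathcal T=[1,\infty)$.

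*Case 1: $\rho\notin\Sigma$, or $a=\rho$, or $b\le(1+\theta)\rho$.* Take for $\Pi(s)$, respectively, a dichotomy projection at $\rho$, the projection $P_-$, or $P_-+P_0$. Then $\|\mathcal G(t,s)\|\lesssim e^{\mu(t-s)}$, with $\mu=\rho$ in the first two situations and $\mu=b$ in the third. In each of them $\rho\le\mu\le(1+\theta)\rho$.

Take $w=W$, so that (3.7) holds. For $t\ge s\ge\kappa T$ we have $e^{\mu(t-s)}\le e^{\theta\rho(T-s)}W(t)/W(s)$. For $t<s$ we have $e^{\mu(t-s)}\le e^{\rho(t-s)}\le W(t)/W(s)$. This proves (3.8).

Outside Case 1 we have $a<\rho$ and $b>(1+\theta)\rho$. Since the interval is not wide, $(k-1)(\rho-a)\le\theta\rho$.

*Case 2: $E\cap E_0=\{0\}$.* Here $E=E_-$. Take $\Pi(s)=P_-$ and $w(t)=e^{at}$. Then (3.7) and (3.8) follow from (2.3) and $-K\le a<\lambda$.

*Case 3: $E\cap E_0\ne\{0\}$.* For an integer $j\ge1$, the vectors $e$ in the unit ball of $E\cap E_0$ with

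$$\|Y(j)e\|<j^{-2}\|Y(j)|_{E\cap E_0}\|$$

lie in a slab of width $2j^{-2}$. By the Borel–Cantelli lemma, some $e_0\ne0$ in this ball belongs to only finitely many of these sets. Put $w(t)=\|Y(t)e_0\|$. Since $A(\cdot)$ is bounded, $\|Y(t)|_{E\cap E_0}\|\le C(1+t)^2w(t)$ for some $C$. By (2.3),

$$e^{a(t-s)}\lesssim\frac{w(t)}{w(s)}\quad(t\ge s),\qquad e^{b(t-s)}\lesssim\frac{w(t)}{w(s)}\quad(t\le s). \tag{3.9}$$

In particular, $\|Y(t)|_{E_-}\|\lesssim e^{at}\lesssim w(t)$. As $\chi(e_0)<\lambda$, we obtain (3.7).

Take $\mathcal T$ and $\Pi_0$ from Lemma 3.1, and put $\Pi(s)=P_-+\Pi_0(s)P_0$. The kernel is

$$\mathcal G(t,s)=\begin{cases}Y_-(t,s)+Y(t)\Pi_0(s)P_0Y^{-1}(s),&t\ge s,\\ -Y_+(t,s)-Y(t)(I-\Pi_0(s))P_0Y^{-1}(s),&t<s.\end{cases}$$

The first terms satisfy (3.8) by (2.3) and (3.9). The second terms satisfy it by (3.1), since $\|Y_0(s,s)\|\lesssim1$ and $(k-1)(\rho-a)\le\theta\rho$. $\square$

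In the rest of this section $T\to\infty$ along $\mathcal T$, and the size of the variation is

$$h=e^{-(\rho-c/2)T}.$$

**Lemma 3.3.** *Suppose that (2.1) has no wide spectral interval. Fix $\tau>0$ and a compact set $\mathcal E\subset E$. For all large $T\in\mathcal T$ there are solutions $x^e(\cdot)$, $e\in\mathcal E$, of $\dot x=f(t,x,u_*(t))$ on $[0,\infty)$ such that $x^e(\tau)$ is continuous in $e$ and, uniformly in $e$,*

$$x^e(\tau)=x_*(\tau)+hY(\tau)e+o(h), \tag{3.10}$$

$$\int_\tau^\infty\big[f^0(t,x^e(t),u_*(t))-f^0(t,x_*(t),u_*(t))\big]dt=h\int_\tau^\infty\langle g(t),Y(t)e\rangle\,dt+o(h). \tag{3.11}$$

*Both integrals converge absolutely.*

**Proof.** Put

$$r(t,z)=f(t,x_*(t)+z,u_*(t))-f(t,x_*(t),u_*(t))-A(t)z.$$

This function vanishes at $z=0$. By (B1), it has Lipschitz constant $K\sigma^\theta$ on each ball $\|z\|\le\sigma\le\gamma$. Give $C([0,T];\mathbb R^n)$ the norm $|z|_w=\max_t\|z(t)\|/w(t)$, and consider the map

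$$(\Phi z)(t)=hY(t)e+\int_0^T\mathcal G(t,s)\,r(s,z(s))\,ds$$

on the ball $|z|_w\le he^{cT/4}$.

By (3.5), functions in this ball satisfy $\|z(t)\|\lesssim e^{-cT/4}$. Hence $\Phi$ is defined there for large $T$. By (3.6), its Lipschitz constant is

$$\lesssim\big(he^{cT/4}e^{(\rho-c)T}\big)^\theta=e^{-\theta cT/4}.$$

Also $|\Phi0|_w\lesssim h$. Thus for large $T$ the map $\Phi$ is a contraction of the ball into itself. Its fixed point $z^e$ is continuous in $e$ and satisfies $|z^e|_w\lesssim h$. Comparing $\Phi z^e$ with $\Phi0$ gives

$$\|z^e(t)-hY(t)e\|\lesssim he^{\rho t-\theta cT/4},\qquad0\le t\le T. \tag{3.12}$$

Set $x^e=x_*+z^e$ on $[0,T]$, and continue this solution by (B2). Then (3.10) follows from (3.12).

By (B2), the interval $[T,\infty)$ contributes at most $Ke^{-\rho T}/\rho=o(h)$, in absolute value, to the left-hand side of (3.11). On $[\tau,T]$ the integrand equals $\langle g^e(t),z^e(t)\rangle$, where

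$$g^e(t)=\int_0^1f^0_x(t,x_*(t)+\sigma z^e(t),u_*(t))\,d\sigma,\qquad\|g^e(t)\|\le Ke^{-\rho t}.$$

By (3.12), replacing $z^e(t)$ by $hY(t)e$ in this scalar product changes the integral by $o(h)$. Finally, $g^e(t)\to g(t)$ uniformly in $e$ for almost every $t$, and $e^{-\rho t}\|Y(t)|_E\|$ is integrable. Dominated convergence gives (3.11). $\square$

We can now state the main result.

**Theorem 3.1.** *Let $(x_*(\cdot),u_*(\cdot))$ be an LWOO pair in problem (P) satisfying (B1) and (B2). Suppose that (2.1) has no wide spectral interval. Then there is a nonzero pair $(\psi^0,\psi(\cdot))$, with $\psi^0\ge0$ and $\psi(\cdot)$ locally absolutely continuous, such that*

(i) $\dot\psi(t)=-\mathcal H_x(t,x_*(t),u_*(t),\psi^0,\psi(t))$ *for almost all $t$;*

(ii) $\mathcal H(t,x_*(t),u_*(t),\psi^0,\psi(t))=\sup_{u\in U(t)}\mathcal H(t,x_*(t),u,\psi^0,\psi(t))$ *for almost all $t$;*

(iii) *for all $t\ge0$ and all $e$ with $\chi(e)<\rho$,*

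$$\langle\psi(t),Y(t)e\rangle=\psi^0\int_t^\infty\langle f^0_x(s,x_*(s),u_*(s)),Y(s)e\rangle\,ds. \tag{3.13}$$

*If, in addition, all Lyapunov exponents of (2.1) are less than $\rho$, then (i) and (ii) hold with $\psi^0=1$ and with $\psi(\cdot)$ given by (1.1).*

**Proof.** Put

$$\ell(t)=\int_0^tY^*(s)g(s)\,ds,\qquad\ell_\infty(e)=\int_0^\infty\langle g(s),Y(s)e\rangle\,ds\quad(e\in E).$$

Define $\xi(t,v)=(q(t,v),p(t,v))\in\mathbb R\times\mathbb R^n$ by

$$p(t,v)=Y^{-1}(t)\big[f(t,x_*(t),v)-f(t,x_*(t),u_*(t))\big],$$

$$q(t,v)=f^0(t,x_*(t),v)-f^0(t,x_*(t),u_*(t))-\langle\ell(t),p(t,v)\rangle.$$

Let $\mathcal N$ be the union, over all controls $v(\cdot)$, of the essential ranges of the functions $t\mapsto\xi(t,v(t))$. Let $\mathcal C$ be the convex cone generated by $\mathcal N$ and the subspace $\{(\ell_\infty(e),-e):e\in E\}$. We claim that

$$(1,0)\notin\operatorname{int}\mathcal C. \tag{3.14}$$

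Suppose otherwise. Take a simplex $\Delta\subset\mathbb R^n$ with $0\in\operatorname{int}\Delta$ and $\{1\}\times\Delta\subset\mathcal C$. Represent the vertices of $\{1\}\times\Delta$ through the generators of $\mathcal C$ and interpolate. This gives $\xi_1,\dots,\xi_L\in\mathcal N$ and affine maps $\alpha_i:\Delta\to[0,\infty)$, $e:\Delta\to E$ such that

$$\sum_i\alpha_i(y)\xi_i=\big(1-\ell_\infty(e(y)),\ y+e(y)\big),\qquad y\in\Delta. \tag{3.15}$$

Fix $\varepsilon\in(0,1/2)$ such that $\Delta$ contains the closed ball of radius $2\varepsilon$ about zero. Put $\bar\alpha=1+\max_\Delta\sum_i\alpha_i$.

There are controls $v_i(\cdot)$ and sets $\Omega_i$ of positive measure on which $\|\xi(t,v_i(t))-\xi_i\|\le\varepsilon/\bar\alpha$. The function

$$t\mapsto\max_{x\in B(t)}\big(\|f_x(t,x,v_i(t))\|+\|f^0_x(t,x,v_i(t))\|\big)$$

is finite almost everywhere and measurable [7, Lemma 2.1]. Passing to subsets of positive measure, we may assume that it is bounded on $\Omega_i$, and that the sets $\Omega_i$ are pairwise disjoint and lie in some interval $[0,\tau]$. These objects are now fixed.

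For large $T\in\mathcal T$ and $y\in\Delta$, let $\Omega_i(y)$ be a set of the form $\Omega_i\cap[0,t_i]$ with measure $h\alpha_i(y)$. Let $u_y$ equal $v_i$ on $\Omega_i(y)$ and $u_*$ elsewhere. The deviation $z=x_y-x_*$ of the corresponding trajectory satisfies

$$\dot z=A(t)z+Y(t)p(t,u_y(t))+r_y(t,z),\qquad z(0)=0,$$

where

$$r_y(t,z)=f(t,x_*(t)+z,u_y(t))-f(t,x_*(t),u_y(t))-A(t)z.$$

The forcing term $Yp$ is bounded and is supported on a set of measure $O(h)$. The function $r_y$ vanishes at $z=0$, is uniformly Lipschitz for $\|z\|\le\gamma$, and coincides with $r$ outside that set. By Gronwall's inequality, $x_y$ exists on $[0,\tau]$ and $z=O(h)$ there. The same inequality shows that $x_y(\tau)$ is continuous in $y$, since $u_y$ and $u_{y'}$ differ on a set of measure $O(h\|y-y'\|)$. Moreover, $\int_0^\tau\|r_y(t,z(t))\|\,dt=O(h^{1+\theta})$. Hence, uniformly in $y\in\Delta$ and $t\le\tau$,

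$$z(t)=Y(t)\int_0^tp(s,u_y(s))\,ds+o(h). \tag{3.16}$$

Put $(\bar q(y),\bar p(y))=h^{-1}\int_0^\tau\xi(t,u_y(t))\,dt$. This vector is within $\varepsilon$ of (3.15). Using dominated convergence, then (3.16) and a change in the order of integration, we obtain, uniformly in $y$,

$$\begin{aligned}
J_\tau(x_y,u_y)-J_\tau(x_*,u_*)&=\int_0^\tau\big[f^0(t,x_*,u_y)-f^0(t,x_*,u_*)+\langle g,z\rangle\big]dt+o(h)\\
&=h\big[\bar q(y)+\langle\ell(\tau),\bar p(y)\rangle\big]+o(h).
\end{aligned} \tag{3.17}$$

Apply Lemma 3.3 with $\mathcal E=e(\Delta)$. By (3.10) and (3.16), the continuous map

$$\Psi(y)=h^{-1}Y^{-1}(\tau)\big[x_y(\tau)-x^{e(y)}(\tau)\big]$$

equals $\bar p(y)-e(y)+o(1)$. Thus $\|y-\Psi(y)\|\le2\varepsilon$ on $\Delta$ for large $T$. Brouwer's theorem, applied to $y\mapsto y-\Psi(y)$, gives a point $y$ with $\Psi(y)=0$.

For this $y$ the trajectory $x_y$ can be continued after $\tau$ by $x^{e(y)}$, and the resulting pair is admissible. Also $\bar p(y)=e(y)+o(1)$. Adding (3.11) and (3.17), we find that

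$$\lim_{T'\to\infty}\big[J_{T'}(x_y,u_y)-J_{T'}(x_*,u_*)\big]=h\big[\bar q(y)+\ell_\infty(e(y))+o(1)\big]\ge h\,(1-\varepsilon+o(1)).$$

The right-hand side is positive for large $T$. Since $u_y$ differs from $u_*$ on a set of measure $O(h)$, this contradicts Definition 2.1. So (3.14) holds.

By separation, there is a nonzero vector $(\psi^0,\psi_0)$, with $\psi^0\ge0$, whose scalar product with every element of $\mathcal C$ is nonpositive. Put

$$\psi(t)=[Y^*(t)]^{-1}\big(\psi_0-\psi^0\ell(t)\big).$$

Differentiation gives (i). The separating functional vanishes on every subspace contained in $\mathcal C$. Hence $\langle\psi_0,e\rangle=\psi^0\ell_\infty(e)$ for $e\in E$, which gives (iii).

A measurable function takes values in its essential range almost everywhere. Therefore every control $v(\cdot)$ satisfies, for almost all $t$,

$$\begin{aligned}
&\mathcal H(t,x_*(t),v(t),\psi^0,\psi(t))-\mathcal H(t,x_*(t),u_*(t),\psi^0,\psi(t))\\
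&\qquad=\psi^0q(t,v(t))+\langle\psi_0,p(t,v(t))\rangle\le0.
\end{aligned}$$

If (ii) failed, the measurable selection theorem [10, Theorem 4.1.1] would produce a control violating this inequality on a set of positive measure. This proves (ii).

Finally, let $E=\mathbb R^n$. If $\psi^0=0$, then (3.13) gives $\psi\equiv0$, which is impossible. So we may take $\psi^0=1$, and (3.13) becomes (1.1). $\square$

**Corollary 3.1.** *Let an LWOO pair satisfy (B1) and (B2). The conclusions of Theorem 3.1 hold in each of the following cases:*

(a) *$n=1$;*

(b) *$\Sigma$ is finite, in particular if $A(\cdot)$ is periodic or has a limit at infinity;*

(c) *$\langle A(t)y,y\rangle\le(1+\theta)\rho\|y\|^2$ for almost all $t$ and all $y$;*

(d) *$n\ge2$ and $\langle A(t)y,y\rangle\ge\rho\big(1-\frac{\theta}{n-1}\big)\|y\|^2$ for almost all $t$ and all $y$.*

**Proof.** For every spectral interval we have, respectively, $k=1$, $a=b$, $b\le(1+\theta)\rho$, or $\rho-a\le\theta\rho/(n-1)$. Each of these excludes (2.2). $\square$

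For $\theta=1$, case (c) allows local expansion at twice the discount rate. For $\theta=1$ and $n=2$, case (d) allows any bounded rate of local expansion, provided that no variation contracts. In both cases (1.1) holds as soon as the Lyapunov exponents are less than $\rho$.

## 4. EXAMPLES

We first show that every triple $(a,b,k)$ excluded in Theorem 3.1 has to be excluded.

**Theorem 4.1.** *Let $\rho>0$ and $\theta\in(0,1]$, and let real numbers $a,b$ and an integer $k\ge2$ satisfy (2.2). There is a nonautonomous problem (P) with $G=\mathbb R^k$ and the following properties:*

(i) *the utility integral converges for all admissible pairs and has a unique maximizer, which satisfies (B1) and (B2);*

(ii) *along this pair $\Sigma=[a,b]$, with multiplicity $k$, and all Lyapunov exponents are less than $\rho$;*

(iii) *this pair does not satisfy the maximum condition with any $(\psi^0,\psi(\cdot))$ such that $\psi^0>0$.*

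Thus the integrand in (1.1) decays exponentially, and yet no adjoint variable gives the normal form. In the construction the $k$ coordinates take turns. Each falls behind for $k-1$ stages and recovers during the next one. While recovering, it amplifies a nonlinear input supplied by the coordinate that recovered just before it.

For later use we begin under the weaker conditions

$$k\ge2,\qquad a<\rho,\qquad b>(1+\theta)\rho. \tag{4.1}$$

Choose $\beta\in(\theta\rho,b-\rho)$, then $\alpha\in(0,\rho-a)$ with $(k-1)\alpha\le\beta$, and then $\Gamma>1$. Put

$$s_j=\Gamma^j\quad(j\in\mathbb Z),\qquad D=\alpha(1-\Gamma^{1-k})\le\beta(\Gamma-1),$$

and fix numbers $1<\sigma_1<\sigma_2<1+D/(\theta\rho)$.

If (2.2) holds, we take $(k-1)\alpha>\theta\rho$. Since $D/(\Gamma-1)\to(k-1)\alpha$ as $\Gamma\to1$, we can then choose $\Gamma<1+D/(\theta\rho)$ and arrange that

$$\sigma_2=\Gamma\sigma_1. \tag{4.2}$$

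In either case, choose $\vartheta\in(\theta\rho/\beta,1)$ with $\vartheta(\sigma_2-1)\le D/\beta$, and put

$$\omega=(1-\sigma_1^{-1})\min\{\rho(1-\vartheta),\ \beta\vartheta-\theta\rho\},\qquad\nu=1-\frac{\omega}{4\rho}\in(0,1).$$

Finally, fix $\lambda\in(0,\rho)$ with $\rho-\lambda\le\omega/4$ and $\lambda-\alpha>a$.

Define Lipschitz functions $d_1,\dots,d_k\ge0$, with $d_i(0)=0$, as follows. The intervals $[s_{j-k+1},s_{j+1}]$ with $j\equiv i\pmod k$ tile $(0,\infty)$. On each of them $d_i$ starts at zero and increases with slope $\alpha$ until $s_j$, where it equals $Ds_j$. It then decreases with slope $-\beta$, reaches zero at $(1+D/\beta)s_j\le s_{j+1}$, and remains zero until $s_{j+1}$.

Put $A_i(t)=\lambda-\dot d_i(t)\in(a,b)$, with the following exceptions. For integers $l\ge1$, all $A_i$ equal $a$ on $[4^l,4^l+l)$ and $b$ on $[4^l+l,4^l+2l)$. The exceptional set has density zero, so uniformly for $0\le s\le t\le T$,

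$$\int_s^tA_i(\sigma)\,d\sigma=\lambda(t-s)-d_i(t)+d_i(s)+o(T). \tag{4.3}$$

Consequently, all Lyapunov exponents of $A=\operatorname{diag}(A_1,\dots,A_k)$ equal $\lambda$. Its spectrum is contained in $[a,b]$. It is the whole of $[a,b]$, because $A=aI$ and $A=bI$ on arbitrarily long intervals.

Let $U(t)=[0,1]$ for $t\le1$ and $U(t)=\{0\}$ for $t>1$. For $\varepsilon>0$ and an integer $N\ge1$, consider problem (P1):

$$J=\int_0^\infty e^{-\rho t}\big[\varepsilon u^N-\arctan(x_1+\dots+x_k)\big]dt\to\max,$$

$$\dot x_i=A_i(t)x_i+\varphi(x)+u^{N+1},\qquad i=1,\dots,k, \tag{4.4}$$

$$x(0)=0,\qquad u(t)\in U(t),\qquad\varphi(x)=\Big(\frac{\|x\|^2}{1+\|x\|^2}\Big)^{(1+\theta)/2}.$$

All solutions are global, and the nonnegative orthant is invariant. The zero pair $(x_*,u_*)\equiv(0,0)$ satisfies (B1) and (B2), and its variational equation has the matrix $A(t)$.

**Lemma 4.1.** *Let $T\in[\sigma_1s_j,\sigma_2s_j]$ with $j$ sufficiently large, and put $h=e^{-\rho T}$. Every solution of (4.4) on $[1,\infty)$ with $u=0$ and $x_i(1)\ge e^{-|a|}h$, $i=1,\dots,k$, satisfies*

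$$\Lambda:=\int_1^\infty e^{-\rho t}\arctan(x_1+\dots+x_k)\,dt\ge h^\nu.$$

**Proof.** Put $s=s_j$ and $t_1=s+\vartheta(T-s)$. Since $T-s\ge(1-\sigma_1^{-1})T$, for large $j$ we have $s\ge1$ and $s+1\le t_1\le T-1$. Take indices $i\equiv j$ and $i'\equiv j-1\pmod k$.

Since $d_{i'}(s)=0$ and $\varphi\ge0$, formula (4.3) gives $x_{i'}(t)\gtrsim he^{\lambda s}$ on $[s,s+1]$. We have $he^{\lambda s}\le1$ and $\varphi(x)\ge\frac12\min\{1,\|x\|\}^{1+\theta}$. Therefore $\varphi(x(t))\gtrsim(he^{\lambda s})^{1+\theta}$ on that interval.

Next, $t_1-s\le Ds/\beta$, so $d_i(s)-d_i(t_1)=\beta(t_1-s)$. Variation of constants and (4.3) yield

$$x_i(t)\gtrsim X:=(he^{\lambda s})^{1+\theta}e^{(\lambda+\beta)(t_1-s)},\qquad t\in[t_1,t_1+1].$$

Hence $\Lambda\gtrsim e^{-\rho t_1}\min\{1,X\}$. By the choice of $\omega$ and $\lambda$,

$$\ln\frac{e^{-\rho t_1}}h=\rho(1-\vartheta)(T-s)\ge\omega T,$$

$$\ln\frac{e^{-\rho t_1}X}h=(\beta\vartheta-\theta\rho)(T-s)-(\rho-\lambda)(t_1+\theta s)\ge\frac{\omega T}2.$$

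Thus $\Lambda\gtrsim he^{\omega T/2}$, with constants independent of the solution. For large $j$ this gives $\Lambda\ge he^{\omega T/4}=h^\nu$. $\square$

**Proof of Theorem 4.1.** For a control that is not zero almost everywhere, put $h=\int_0^1u^{N+1}dt\in(0,1]$. Then $x_i(1)\ge e^{-|a|}h$ for all $i$.

By (4.2), the intervals $[\sigma_1s_j,\sigma_2s_j]$ cover $(0,\infty)$. Lemma 4.1 therefore gives $\Lambda\ge h^\nu$ for all $h$ below some $h_0>0$. For $h\ge h_0$, integration over $[1,2]$ bounds $\Lambda$ below by a positive constant. Hence $\Lambda\ge c_1h^\nu$ for all $h\in(0,1]$, with $c_1>0$ independent of $u(\cdot)$ and $N$.

Choose $N$ with $N/(N+1)\ge\nu$, and put $\varepsilon=c_1/2$. By Hölder's inequality,

$$J\le\varepsilon h^{N/(N+1)}-c_1h^\nu\le-\frac{c_1}2h^\nu<0.$$

So the zero pair is the unique maximizer, and (i) and (ii) hold. For almost every $t\in[0,1]$, its maximum condition reads

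$$\psi^0\varepsilon e^{-\rho t}u^N+u^{N+1}\sum_i\psi_i(t)\le0\qquad\text{for all }u\in[0,1]. \tag{4.5}$$

Dividing by $u^N$ and letting $u\to0$ gives $\psi^0\le0$. This proves (iii). $\square$

**Example 4.1.** The same family separates Theorem 3.1 from the earlier results. Let (4.1) hold with $(k-1)(\rho-a)\le\theta\rho$; for instance, take $\theta=1$, $k=2$, $a=0$ and $b=3\rho$. The interval $[a,b]$ is not wide, and all exponents are less than $\rho$. By Theorem 3.1 and (4.5), the zero pair is *not* LWOO in (P1), for any $\varepsilon>0$ and $N\ge1$.

Put $V_T(\zeta)=\int_0^Tf^0(t,x(\zeta;t),0)\,dt$. Then $V_\infty(0)=0$, while Lemma 4.1 gives $V_\infty(h,\dots,h)\le-h^\nu$ along a sequence $h\to0$. The same estimate holds for any starting time in $[0,1]$. Thus $V_\infty$ is not differentiable at zero. Assumption (A2), which implies $|V_\infty(\zeta)|\le C\|\zeta\|$ near zero, fails. So does the one-sided linearization assumption of [9].

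The general condition of [16, Theorem 4.1] does not reject the zero pair. It asks that $\psi(0)$ belong to the convex hull of the limits of $\psi^0_j\nabla V_{T_j}(\zeta_j)$, where $T_j\to\infty$, $\zeta_j\to0$, $V_{T_j}(\zeta_j)\to0$ and $0<\psi^0_j\to\psi^0$. By the preceding estimate and the mean value theorem, these gradients are unbounded along such a sequence with $\zeta_j$ in the nonnegative orthant. Their components are nonpositive, because $\partial\varphi/\partial x_i\ge0$ there. Normalizing gives $\psi^0=0$ and a nonzero vector $\psi(0)\le0$. The corresponding solution of the adjoint system remains nonpositive and satisfies (4.5).

**Example 4.2.** The restriction $\chi(e)<\rho$ in (3.13) cannot be replaced by $\chi(e)\le\rho$, even when the integral converges. With the same $U(\cdot)$, consider the scalar problem

$$\int_0^\infty e^{-\rho t}\Big[\varepsilon u-\frac{x^2}{1+x^2}\Big]dt\to\max,\qquad\dot x=\rho x+u,\quad x(0)=0.$$

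If $h=\int_0^1u\,dt>0$, then $x(t)\ge1$ for $t\ge1+\rho^{-1}\ln(1/h)$. Hence $J\le(\varepsilon-e^{-\rho}/(2\rho))h$, and the zero pair is optimal for small $\varepsilon>0$. It satisfies (B1) and (B2), with $\Sigma=\{\rho\}$ and $g\equiv0$. Formula (3.13) for $e=1$ would give $\psi\equiv0$, and the maximum condition would then force $\psi^0=0$.
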